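# Sharp Generalization Bounds for Multi-Level Fine-Tuning: The Logarithmic Cost of the Output Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression networks for parametric partial differential equations output a whole function on a grid, so their generalization bounds must be examined for large output dimension $N$. For Multi-Level Fine-Tuning in the Neural Tangent Kernel regime, Li, Fan, and Ying stated a bound with leading term $2RD/\sqrt M$. Here $M$ is the number of samples, $R^2$ bounds the spectral norm of the kernel on its diagonal, and $D$ is the computable kernel norm of the update. We show that this bound fails for $N\ge600$. Its standard repair by vector contraction costs a factor of order $\sqrt N$. We prove that the optimal coefficient of $RD/\sqrt M$ is $\sqrt{\log N}+o(1)$ as $N\to\infty$. The new bound contains no logarithm of $M$, its confidence term has order $1/M$ instead of $1/\sqrt M$, and the solver need not belong to the reproducing kernel Hilbert space. The proof is a PAC-Bayesian argument in which the Gaussian prior is replaced by a thermal state on Fock space. A single linear convolutional layer attains the matching lower bound in terms of the trace of the kernel.

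## 1. Introduction

### 1.1. Background

#### 1.1.1. Fine-tuning across grids

A numerical solver for a parametric partial differential equation maps a parameter $v$ to a vector of $N$ grid values. Training a network to imitate the solver requires solved instances, which are expensive on fine grids. The Multi-Level Fine-Tuning (MLFT) algorithm of Li, Fan, and Ying [11] fits one network successively to solvers $f_1,\dots,f_L$ of increasing resolution. It produces functions $\hat f_1,\dots,\hat f_L$ from an initialization $\hat f_0$. To divide a computing budget among the levels, one needs to know how the error at a level depends on its number of samples.

#### 1.1.2. Generalization at one level

In the Neural Tangent Kernel (NTK) regime [7], each level performs minimum-norm interpolation in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $\Theta$ with values in $\mathbb R^{N\times N}$. Write $D_l=\|\hat f_l-\hat f_{l-1}\|_{\mathcal H}$. This number can be computed from the training data.

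The main theorem of [11] (Theorem 3.5 there) assumes that $\Theta$ is positive definite, that $\|\Theta(v,v)\|_2\le R^2$, and that the solvers and $\hat f_0$ lie in $\mathcal H$. It asserts that, for a cutoff $B>0$ and $M$ samples at level $l$, with probability $1-\delta$,

$$
\mathrm E\big(\|f_l(v)-\hat f_l(v)\|_2\wedge B\big)\le \frac{2RD_l}{\sqrt M}+\frac{2BR}{\sqrt M}+3B\sqrt{\frac{\log(K_l/\delta)}{2M}},
\tag{1.1}
$$

where $K_l=\lceil\|f_l-\hat f_{l-1}\|_{\mathcal H}/B\rceil$.

The argument is valid for scalar outputs, but (1.1) is false for vector outputs (Section 4.3). Maurer's vector contraction inequality [13, Section 4.3] repairs it, with the leading term

$$
\frac{2\sqrt2\,D_l}{M}\Big(\sum_{m=1}^M\operatorname{tr}\Theta(v_m,v_m)\Big)^{1/2}\le 2\sqrt2\,RD_l\sqrt{\frac NM}.
\tag{1.2}
$$

The right-hand side asks for a number of samples proportional to the number of grid points. The experiments of [11] have $N=320$ or $N=6400$, and far fewer fine-grid samples.

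#### 1.1.3. The optimal bound

We prove that, for each $0<\eta\le1/4$, with probability at least $1-\delta$,

$$
\mathrm E\big(\|f_l(v)-\hat f_l(v)\|_2\wedge B\big)\le(1+6\eta)\,RD_l\sqrt{\frac{\log(32r/\eta^4)}{M}}+\frac{4B\log(22/\delta)}{\eta^2M}.
\tag{1.3}
$$

Here $r\ge1$ is any bound on $\mathrm E\operatorname{tr}\Theta(v,v)/R^2$, and $r=N$ is always admissible. The functions $f_l$ and $\hat f_{l-1}$ need only be measurable. Neither the factor $\sqrt{\log r}$ nor its leading constant one can be improved.

### 1.2. Related work

Inequality (1.1) is modeled on the scalar bound of Arora et al. [3], and NTK bounds for several outputs appear in [15]. For general matrix-valued kernels, (1.2) is the best valid bound in terms of $D_l$ that we know in the literature. The trace of the Gram matrix also governs the recent analysis in [16].

Lei et al. [10] and Reeve and Kabán [17] obtain polylogarithmic dependence on $N$ for losses that are Lipschitz in the maximum norm. The latter paper extends the optimistic rates of Srebro, Sridharan, and Tewari [21]. The Euclidean loss has Lipschitz constant $\sqrt N$ in that norm, so the factor in (1.2) returns. For arbitrary convex losses that are Lipschitz in the Euclidean norm, a polynomial dependence on $N$ is unavoidable for empirical risk minimizers, by work of Magen and Shamir [12] and Schliserman and Koren [19].

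Logarithms of a trace are familiar from matrix concentration [23]. When $f_l-\hat f_{l-1}\in\mathcal H$, the usual comparison of empirical and population covariances (see [18]) gives an error of order $R\|f_l-\hat f_{l-1}\|_{\mathcal H}\sqrt{\log(rM/\delta)/M}$. This is the closest earlier estimate in its dependence on $r$. It has an additional $\log M$, and it involves the unknown norm of the target, which can be arbitrarily larger than $D_l$. Faster rates are available for analytic targets and adapted separable kernels [2]. Stability bounds avoid the trace [8], but degenerate as the ridge parameter tends to zero.

Our proof follows the pattern of the Gaussian PAC-Bayesian margin bounds of Langford and Shawe-Taylor [9] and McAllester [14], in the exponential form of Catoni [5]. The moment estimate uses Lieb's concavity theorem as in Tropp [22]. Coherent states, loss channels, and the relative entropy of displaced thermal states are standard in quantum optics [6, 24]. Generalization bounds for quantum states go back to Aaronson [1], and Caro et al. [4] give an entropic treatment. The new step is to use these objects for a classical regression problem. In the lower bound, the use of coordinates missed by the sample comes from Shalev-Shwartz et al. [20]. We couple these coordinates so that even the minimum-norm interpolant makes large errors on them.

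### 1.3. Contribution

1. We prove (1.3) uniformly over all updates in $\mathcal H$, allowing arbitrary labels and nonzero training error (Section 3.2).
2. We derive a companion bound for the mean square error, and show that independent output channels do not enter the logarithm (Section 3.3).
3. We prove matching lower bounds, which determine the optimal coefficient up to an additive $o(1)$ (Section 4.2).
4. We give a counterexample to (1.1) that satisfies the hypotheses of [11] (Section 4.3).

All proofs are in the supplement.

## 2. Algorithm

This section fixes the notation. The algorithm is that of [11], unchanged.

### 2.1. Levels and data

Let $\mathcal D$ be a distribution on a measurable space $\mathcal V$. All solvers are regarded as measurable maps $f_l:\mathcal V\to\mathbb R^N$, after interpolation to the finest grid. Level $l$ uses $M$ fresh independent pairs $(v_m,u_m)$ with $v_m\sim\mathcal D$ and $u_m=f_l(v_m)$.

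We condition on the earlier levels, so that $\hat f_{l-1}$ is a fixed measurable function. Apart from Corollary 3.3, the results of Section 3 use only that the pairs are independent copies of some random pair $(v,u)$. We write $\mathrm E$ for expectation over a fresh pair and $\hat{\mathrm E}$ for the average over the training pairs. The symbol $\mathbb E$ is used for the training set and for auxiliary randomness.

### 2.2. Fine-tuning in the Neural Tangent Kernel regime

Let $\Theta$ be a positive semidefinite matrix-valued kernel whose RKHS $\mathcal H$ is separable and consists of measurable functions. It may depend on the earlier levels. We assume throughout that, for some $R>0$ and $r\ge1$,

$$
\|\Theta(v,v)\|_2\le R^2\ \text{ almost surely},\qquad \mathrm E\operatorname{tr}\Theta(v,v)\le rR^2.
\tag{2.1}
$$

The first condition implies the second with $r=N$.

Training to convergence gives $\hat f_l=\hat f_{l-1}+h$, where $h$ is the element of least norm in $\mathcal H$ with $h(v_m)=u_m-\hat f_{l-1}(v_m)$ for all $m$. Stack these residuals into $\mathbf y_l\in\mathbb R^{MN}$. If the block Gram matrix $\mathbf G_l=[\Theta(v_m,v_{m'})]$ is invertible, then

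$$
D_l^2=\mathbf y_l^{\mathsf T}\mathbf G_l^{-1}\mathbf y_l .
$$

For an arbitrary update $h\in\mathcal H$, put

$$
s_h=\|u-\hat f_{l-1}(v)-h(v)\|_2,\qquad \rho_h=\frac{R\|h\|_{\mathcal H}}{\sqrt M}.
$$

Throughout, $0<\delta<1$.

## 3. Analysis

We first bound a smooth loss that detects errors of a given size $t$. The generalization error is then recovered by combining geometrically spaced values of $t$.

### 3.1. Generalization at a single scale

Let $\phi(x)=1-e^{-x}$.

**Theorem 3.1.** *Assume (2.1) and fix $t,\lambda,\epsilon>0$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\frac{1-e^{-\lambda}}{1+\epsilon}\,\mathrm E\,\phi\Big(\frac{s_h^2}{t^2}\Big)\le\lambda\,\hat{\mathrm E}\,\phi\Big(\frac{s_h^2}{t^2}\Big)+(e^\lambda-1)\,\epsilon r+\frac{\rho_h^2}{t^2}\log\Big(1+\frac1\epsilon\Big)+\frac{\log(1/\delta)}M .
\tag{3.1}
$$

The parameter $\epsilon$ is the variance of a Gaussian perturbation of the update, and the term containing $\epsilon r$ is the error caused by that perturbation. A classical Gaussian prior would give the complexity $\rho_h^2/(t^2\epsilon)$. Since $\epsilon$ must be smaller than $1/r$, this would be linear in $r$.

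The loss in (3.1), however, is the quadratic form of a positive contraction on Fock space. We can therefore compare two density operators instead of two Gaussian measures. Their relative entropy contains $\log(1+1/\epsilon)$ in place of $1/\epsilon$.

### 3.2. Generalization of kernel classes

The following is our main result.

**Theorem 3.2.** *Assume (2.1), and fix $B>0$ and $0<\eta\le1/4$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathrm E(s_h\wedge B)\le(1+6\eta)\,R\|h\|_{\mathcal H}\sqrt{\frac{\log(32r/\eta^4)}M}+\frac4{\eta^2}\Big(\hat{\mathrm E}\,s_h+\frac{B\log(22/\delta)}M\Big).
$$

Because it is uniform in $h$, the theorem also covers training stopped at a data-dependent time. At convergence the training error vanishes, and taking $h=\hat f_l-\hat f_{l-1}$ gives the replacement for (1.1).

**Corollary 3.3.** *Under the same assumptions, with probability at least $1-\delta$, inequality (1.3) holds whenever the data of level $l$ can be interpolated.*

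The leading term is still a constant multiple of $D_l/\sqrt M$. This is the form on which the error estimators of [11] are built, and it is not disturbed by a logarithm of $M$.

### 3.3. Mean square error and independent channels

The mean square error gives more weight to rare large errors, and a second logarithm appears. Write $\log_+x=\max\{\log x,0\}$.

**Theorem 3.4.** *Assume (2.1), and fix $B>0$ and $0<\eta\le1$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathrm E(s_h\wedge B)^2\le(1+\eta)^3\bigg[\rho_h^2\Big(\log\frac{4er}{\eta^2}+\log_+\frac{B^2}{\rho_h^2}\Big)+\frac1\eta\Big(\hat{\mathrm E}\,s_h^2+\frac{B^2\log(2e/\delta)}M\Big)\bigg].
$$

*The first term is read as zero when $\rho_h=0$.*

Infinitely wide networks treat different output channels independently. Such channels need not be counted in $r$.

**Theorem 3.5.** *Suppose that $\Theta=\Theta^\circ\otimes I_C$, where $\Theta^\circ$ satisfies (2.1) with constants $R$ and $r^\circ$. Fix $B>0$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

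$$
\mathrm E(s_h\wedge B)\le\frac{15}2\rho_h\sqrt{\log(8192\,r^\circ)}+192\,\hat{\mathrm E}\,s_h+\frac{384B\log(10/\delta)}M .
$$

For fully connected networks $\Theta^\circ$ is scalar [7, Theorem 1], so $r^\circ=1$. The dimension-free rate proposed in [11] is therefore correct for these networks.

## 4. Examples

One explicitly solvable problem provides the lower bounds. We write $o_P(1)$ for a quantity that tends to zero in probability over the training set as $M\to\infty$.

### 4.1. A constant solution map

Let $n\ge2$ and $J=Nn$, and let $\mathcal D$ be uniform on $\mathcal V=\{1,\dots,n\}^N$. For a table $x\in\mathbb R^{N\times n}$, define

$$
h_x(v)=(x_{j,v_j})_{j=1}^N,\qquad \|h_x\|_{\mathcal H}^2=\sum_{j,i}x_{j,i}^2+\Big(\sum_{j,i}x_{j,i}\Big)^2.
\tag{4.1}
$$

Thus an input reads one entry from each row. Inverting the quadratic form gives the kernel

$$
\Theta(v,v')=\operatorname{diag}\big(1\{v_j=v_j'\}\big)_{j=1}^N-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{J+1}.
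$$

So (2.1) holds with $R=1$ and $r=N$. We take

$$
\hat f_{l-1}=0,\qquad f_l\equiv p\mathbf 1,\qquad p=(1-1/n)^M .
$$

The target lies in $\mathcal H$ and has norm at most $J+1$.

### 4.2. Optimality of the bounds

Write $s=\|f_l(v)-\hat f_l(v)\|_2$ and $\rho=D_l/\sqrt M$ for the minimum-norm interpolant.

**Theorem 4.1.** *In each of the following cases, $n$ and $B$ can be chosen deterministically so that the problem of Section 4.1 has the stated properties as $M\to\infty$.*

*(a) Fix $N\ge1$ and $0<\mu_0<N$. Then $B$ is constant, $\|f_l\|_{\mathcal H}=O(M)$, $\rho$ converges in probability to a positive constant, and*

$$
\mathrm E(s\wedge B)\ge\Big(\sqrt{\frac{\mu_0}{1+\mu_0}\log\frac N{\mu_0}}-o_P(1)\Big)\rho .
$$

*(b) Let $N\to\infty$ with $\log N=o(M)$. Then*

$$
\mathrm E(s\wedge B)=(1-o_P(1))B\ge(1-o_P(1))\,\rho\sqrt{\log N}.
$$

*(c) Let $N=\lceil M^\nu\rceil$ for a fixed $\nu\ge0$. Then $B/\rho\to\infty$ and $B^2/(M\rho^2)\to0$ in probability, and*

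$$
\mathrm E(s\wedge B)^2\ge(1-o_P(1))\,\rho^2\log\frac{NB^2}{\rho^2}.
$$

Part (b) shows that Theorem 3.2 remains sharp when there are many more grid points than samples. Part (c) shows that both logarithms in Theorem 3.4 are necessary, with constant one.

To express the consequence of (a), consider inequalities of the form

$$
\mathrm E\big(\|f_l(v)-\hat f_l(v)\|_2\wedge B\big)\le c\,\frac{RD_l}{\sqrt M}+C\,\frac{B\log(2/\delta)}M .
$$

Let $c_*(N)$ be the infimum of those $c$ for which, with some $C=C(c,N)$, this holds with probability at least $1-\delta$ for all $M$, $B$, $\delta$ and all problems with $N$ outputs and $f_l-\hat f_{l-1}\in\mathcal H$.

**Corollary 4.2.** *For every $N\ge1$,*

$$
\sqrt{\tfrac13\log(2N)}\le c_*(N)\le\tfrac52\sqrt{\log(8192N)} .
$$

*As $N\to\infty$,*

$$
c_*(N)=\sqrt{\log N}+O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big).
$$

The order of the confidence term is also necessary. Suppose that $f_l-\hat f_{l-1}$ has Euclidean norm $B$ on a set of probability $q=1-(2\delta)^{1/M}$ and vanishes elsewhere, where $\delta\le1/4$. With probability $2\delta$ the sample misses that set. Then $D_l=0$, while the error $Bq$ has order $B\min\{1,\log(1/\delta)/M\}$.

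### 4.3. Failure of the dimension-free bound

**Corollary 4.3.** *Fix $N\ge600$ and $\delta$. There are problems on finite input sets, with $N$ outputs and strictly positive definite kernels, for which $\mathbf G_l$ is invertible and (1.1) fails with probability tending to one as $M\to\infty$.*

*The same holds, on a grid whose size grows with $M$, for the NTK of a network that is the sum of a linear convolutional layer and a scaled, infinitely wide, fully connected ReLU branch. The target can then be taken to be a multiple of the identity map.*

The gap in [11] is in the Rademacher calculation for its Theorems 3.3 and 3.4. It discards cross terms of the form $\mathbb E\,\sigma_m\sigma_{m'}\nu_m^{\mathsf T}\Theta(v_m,v_{m'})\nu_{m'}$, where each unit vector $\nu_m$ is only known to be independent of its own sign $\sigma_m$. These terms need not vanish. For instance, $\nu_m$ could be a fixed unit vector multiplied by all the other signs.

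## 5. Conclusion

The worst-case error of one fine-tuning step in the NTK regime has leading term $RD_l\sqrt{\log N/M}$, including the constant. The upper bound holds for arbitrary solvers, and the normalized trace of the kernel can replace $N$.

The lower bounds are worst-case statements and do not contradict the experiments of [11]. We have not treated the deviation of a finite-width network from its linearization, nor optimized the coefficient of the training error. It also remains to find conditions under which the recursion between levels used in [11] is rigorous.

## References

1. S. Aaronson, *The learnability of quantum states*, Proc. R. Soc. A, 463 (2007).
2. G. S. Alberti, M. Holzleitner, L. Rosasco, and M. Santacesaria, *Kernel-based learning of analytic operators and parametric PDEs*, arXiv:2611.09612, 2026.
3. S. Arora, S. S. Du, W. Hu, Z. Li, and R. Wang, *Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks*, ICML, 2019.
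4. M. Caro, T. Gur, C. Rouzé, D. Stilck França, and S. Subramanian, *Information-theoretic generalization bounds for learning from quantum data*, arXiv:2311.05529, 2023.
5. O. Catoni, *PAC-Bayesian Supervised Classification*, IMS Lecture Notes Monogr. Ser. 56, 2007.
6. R. J. Glauber, *Coherent and incoherent states of the radiation field*, Phys. Rev., 131 (1963).
7. A. Jacot, F. Gabriel, and C. Hongler, *Neural tangent kernel: Convergence and generalization in neural networks*, NeurIPS, 2018.
8. H. Kadri, E. Duflos, P. Preux, S. Canu, A. Rakotomamonjy, and J. Audiffren, *Operator-valued kernels for learning from functional response data*, J. Mach. Learn. Res., 17 (2016).
9. J. Langford and J. Shawe-Taylor, *PAC-Bayes & margins*, NIPS, 2002.
10. Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft, *Data-dependent generalization bounds for multi-class classification*, IEEE Trans. Inform. Theory, 65 (2019).
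11. Z. Li, Y. Fan, and L. Ying, *Multi-level fine-tuning: Closing generalization gaps in approximation of solution maps under a limited budget for training data*, arXiv:2102.07169, 2021.
12. R. Magen and O. Shamir, *Initialization-dependent sample complexity of linear predictors and neural networks*, NeurIPS, 2023.
13. A. Maurer, *A vector-contraction inequality for Rademacher complexities*, arXiv:1605.00251, 2016.
14. D. McAllester, *Simplified PAC-Bayesian margin bounds*, COLT, 2003.
15. S. Oymak, Z. Fabian, M. Li, and M. Soltanolkotabi, *Generalization guarantees for neural networks via harnessing the low-rank structure of the Jacobian*, arXiv:1906.05392, 2019.
16. D. L. Razafindrakoto, A. Celisse, and J. Lacaille, *Approximate full-conformal multi-task regression with reproducing kernels*, arXiv:2607.00645, 2026.
17. H. W. J. Reeve and A. Kabán, *Optimistic bounds for multi-output prediction*, arXiv:2002.09769, 2020.
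18. A. Rudi, R. Camoriano, and L. Rosasco, *Less is more: Nyström computational regularization*, NIPS, 2015.
19. M. Schliserman and T. Koren, *Complexity of vector-valued prediction: From linear models to stochastic convex optimization*, arXiv:2412.04274, 2024.
20. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, *Stochastic convex optimization*, COLT, 2009.
21. N. Srebro, K. Sridharan, and A. Tewari, *Smoothness, low noise and fast rates*, NIPS, 2010.
22. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
23. J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015).
24. C. Weedbrook et al., *Gaussian quantum information*, Rev. Mod. Phys., 84 (2012).

## Supplement: Proofs of theorems

### S1. Operators on Fock space

Let $\mathcal F_n$ be the complex Hilbert space with orthonormal basis $(e_\alpha)_{\alpha\in\mathbb N_0^n}$. Inner products are conjugate-linear in the first argument. For $z\in\mathbb C^n$, define the coherent vector

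$$
\chi_z=e^{-\|z\|^2/2}\sum_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}\,e_\alpha .
$$

Summing the exponential series gives

$$
\langle\chi_z,\chi_{z'}\rangle=e^{z^*z'-\|z\|^2/2-\|z'\|^2/2},\qquad|\langle\chi_z,\chi_{z'}\rangle|^2=e^{-\|z-z'\|^2}.
\tag{S1}
$$

These unit vectors span a dense subspace, since a vector orthogonal to all of them defines an entire function that vanishes identically. Hence any map on the coherent vectors that preserves inner products extends to a linear isometry.

**Lemma S1.** *Let $A\in\mathbb R^{N\times n}$ with $\|A\|_2\le1$, and let $b\in\mathbb R^N$. There is an operator $0\preceq T\preceq I$ on $\mathcal F_n$, weakly continuous in $(A,b)$, such that*

$$
\langle\chi_z,T\chi_z\rangle=e^{-\|b-Az\|^2}\qquad\text{for all }z\in\mathbb C^n .
$$

*Proof.* Put $A'=(I-A^{\mathsf T}A)^{1/2}$. By (S1), the map $\chi_z\mapsto\chi_{Az}\otimes\chi_{A'z}$ preserves inner products. It therefore extends to an isometry $V:\mathcal F_n\to\mathcal F_N\otimes\mathcal F_n$. Set $T=V^*(\chi_b\chi_b^*\otimes I)V$. Then $0\preceq T\preceq I$ and

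$$
\langle\chi_z,T\chi_{z'}\rangle=\langle\chi_{Az},\chi_b\rangle\langle\chi_b,\chi_{Az'}\rangle\langle\chi_{A'z},\chi_{A'z'}\rangle .
$$

Taking $z'=z$ gives the identity. The right-hand side is continuous in $(A,b)$, so weak continuity follows from density and $\|T\|\le1$. ∎

Fix $\epsilon>0$ and put

$$
\beta=\log(1+1/\epsilon),\qquad\pi_\alpha=(1+\epsilon)^{-n}e^{-\beta|\alpha|}.
$$

These weights are a product of geometric distributions, with $\sum_\alpha\pi_\alpha=1$ and $\sum_\alpha\pi_\alpha|\alpha|=n\epsilon$. Let $\zeta\in\mathbb C^n$ have independent circular complex Gaussian coordinates with $\mathbb E|\zeta_i|^2=\epsilon$.

Let $P_K$ be the projection onto the finite-dimensional span of $\{e_\alpha:|\alpha|\le K\}$. On that span let $H_K=\operatorname{diag}(\log\pi_\alpha)$, and write $Y_K$ for the compression of an operator $Y$. For bounded self-adjoint $Y$, define

$$
\mathcal Z(Y)=\liminf_{K\to\infty}\operatorname{tr}\exp(H_K+Y_K).
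$$

The next lemma is the Gibbs variational inequality for a displaced thermal state.

**Lemma S2.** *For every bounded self-adjoint $Y$ and every $w\in\mathbb C^n$,*

$$
\mathbb E_\zeta\langle\chi_{w+\zeta},Y\chi_{w+\zeta}\rangle\le\beta\|w\|^2+\log\mathcal Z(Y).
$$

*Proof.* By rotation invariance in each coordinate, the off-diagonal entries of $\mathbb E\,\chi_\zeta\chi_\zeta^*$ vanish. Its diagonal entries are $\pi_\alpha$, because

$$
\frac1\epsilon\int_0^\infty e^{-x/\epsilon}\,\frac{e^{-x}x^j}{j!}\,dx=\frac{e^{-\beta j}}{1+\epsilon}.
$$

Replacing $\chi_\zeta$ by $P_K\chi_\zeta$ and using dominated convergence, we obtain $\mathbb E\langle\chi_\zeta,X\chi_\zeta\rangle=\sum_\alpha\pi_\alpha\langle e_\alpha,Xe_\alpha\rangle$ for every bounded $X$.

By (S1), the map $\chi_z\mapsto e^{-\mathrm i\operatorname{Im}(w^*z)}\chi_{z+w}$ extends to an isometry $W$. The vectors $\psi_\alpha=We_\alpha$ are orthonormal. Applying the last identity to $W^*XW$ gives

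$$
\mathbb E\langle\chi_{w+\zeta},X\chi_{w+\zeta}\rangle=\sum_\alpha\pi_\alpha\langle\psi_\alpha,X\psi_\alpha\rangle .
\tag{S2}
$$

Let $Q(\psi)=\sum_\alpha|\alpha|\,|\langle e_\alpha,\psi\rangle|^2$, so that $Q(\chi_z)=\|z\|^2$. Apply (S2) to $X=\operatorname{diag}(|\alpha|\wedge K)$ and let $K\to\infty$. By monotone convergence,

$$
\sum_\alpha\pi_\alpha Q(\psi_\alpha)=\mathbb E\|w+\zeta\|^2=\|w\|^2+n\epsilon .
\tag{S3}
$$

In particular, each $Q(\psi_\alpha)$ is finite.

Fix a finite index set $\mathcal A$. For large $K$, apply the Gram–Schmidt process to $(P_K\psi_\alpha)_{\alpha\in\mathcal A}$ and call the result $(\psi_{\alpha,K})$. The coefficient matrix of this process tends to the identity. Hence $\psi_{\alpha,K}\to\psi_\alpha$ both in norm and in the seminorm $Q^{1/2}$. By positivity and the spectral form of Jensen's inequality,

$$
\operatorname{tr}e^{H_K+Y_K}\ge\sum_{\alpha\in\mathcal A}\langle\psi_{\alpha,K},e^{H_K+Y_K}\psi_{\alpha,K}\rangle\ge(1+\epsilon)^{-n}\sum_{\alpha\in\mathcal A}e^{\langle\psi_{\alpha,K},Y\psi_{\alpha,K}\rangle-\beta Q(\psi_{\alpha,K})}.
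$$

Let $K\to\infty$, and then let $\mathcal A$ exhaust $\mathbb N_0^n$. This gives

$$
\mathcal Z(Y)\ge\sum_\alpha\pi_\alpha\exp\big(\langle\psi_\alpha,Y\psi_\alpha\rangle-\beta Q(\psi_\alpha)+\beta|\alpha|\big).
$$

Apply Jensen's inequality with the weights $\pi_\alpha$, and use (S2) and (S3). The two terms $\beta n\epsilon$ cancel, which proves the lemma. ∎

We also use the following consequence of Lieb's concavity theorem [22, Corollary 3.3]. If $H$ is a fixed Hermitian matrix and $X$ is a bounded random Hermitian matrix of the same size, then

$$
\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb Ee^X).
$$

The trace exponential is monotone in the semidefinite order, and $\log S\preceq S-I$ for $S\succ0$. Consequently, for deterministic Hermitian $\Gamma$,

$$
\mathbb Ee^X\preceq I+\Gamma\quad\Longrightarrow\quad\mathbb E\operatorname{tr}\exp(H+X-\Gamma)\le\operatorname{tr}\exp H .
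\tag{S4}
$$

### S2. Upper bounds

**Proof of Theorem 3.1.** It suffices to treat $h$ in a fixed finite-dimensional subspace of $\mathcal H$. Indeed, take increasing subspaces with dense union. The events that (3.1) holds on these subspaces decrease, so their intersection has probability at least $1-\delta$. Both sides of (3.1) are continuous in $h$.

Let $h_1,\dots,h_n$ be an orthonormal basis of the subspace. For a pair $(v,u)$, put

$$
A=R^{-1}[h_1(v),\dots,h_n(v)],\qquad b=\frac{u-\hat f_{l-1}(v)}t,\qquad d=\det(I+\epsilon AA^{\mathsf T})^{-1}.
$$

Bessel's inequality gives $AA^{\mathsf T}\preceq\Theta(v,v)/R^2$. Thus $\|A\|_2\le1$. Since $e^{-\epsilon\operatorname{tr}AA^{\mathsf T}}\le d\le1$, we also have $\mathrm E(1-d)\le\epsilon r$. For $h=\sum_ic_ih_i$, the vector $w=Rc/t$ satisfies

$$
\|b-Aw\|=s_h/t,\qquad\|w\|^2=M\rho_h^2/t^2 .
$$

Let $T$ be the operator of Lemma S1, and define

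$$
X=\lambda(T-dI),\qquad\Gamma=(e^\lambda-1)\epsilon r\,I-(1-e^{-\lambda})\,\mathrm E(I-T),
$$

where the expectation is taken in the weak sense. Let $X_m$ correspond to the $m$th training pair, and put $Y=\sum_{m=1}^M(X_m-\Gamma)$. This operator does not depend on $h$.

We first bound $\mathcal Z(Y)$. Since $0\preceq I-T_K\preceq I$, convexity of the scalar exponential gives

$$
\begin{aligned}
e^{X_K}=e^{\lambda(1-d)}e^{-\lambda(I-T_K)}
&\preceq e^{\lambda(1-d)}\big[I-(1-e^{-\lambda})(I-T_K)\big]\\
&\preceq\big[1+(e^\lambda-1)(1-d)\big]I-(1-e^{-\lambda})(I-T_K).
\end{aligned}
$$

The last step uses $1\le e^{\lambda(1-d)}\le1+(e^\lambda-1)(1-d)$. Hence $\mathrm Ee^{X_K}\preceq I+\Gamma_K$. Applying (S4) conditionally, once for each training pair, yields

$$
\mathbb E\operatorname{tr}\exp(H_K+Y_K)\le\operatorname{tr}\exp H_K\le1 .
$$

By Fatou's lemma, $\mathbb E\,\mathcal Z(Y)\le1$. Markov's inequality and Lemma S2 now show that, with probability at least $1-\delta$,

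$$
\mathbb E_\zeta\langle\chi_{w+\zeta},Y\chi_{w+\zeta}\rangle\le\beta\|w\|^2+\log(1/\delta)\qquad\text{for all }w.
\tag{S5}
$$

It remains to evaluate the left-hand side. A circular complex Gaussian $\xi$ with $\mathbb E|\xi|^2=a$ satisfies $\mathbb Ee^{-|z-\xi|^2}=(1+a)^{-1}e^{-|z|^2/(1+a)}$. Diagonalizing $AA^{\mathsf T}$ therefore gives

$$
\mathbb E_\zeta\langle\chi_{w+\zeta},T\chi_{w+\zeta}\rangle=de^{-q},\qquad q=(b-Aw)^{\mathsf T}(I+\epsilon AA^{\mathsf T})^{-1}(b-Aw).
$$

Here $s_h^2/((1+\epsilon)t^2)\le q\le s_h^2/t^2$. Since $d\le1$ and $\phi$ is increasing and concave with $\phi(0)=0$,

$$
\begin{aligned}
\mathbb E_\zeta\langle\chi_{w+\zeta},X\chi_{w+\zeta}\rangle&=-\lambda d\,\phi(q)\ge-\lambda\,\phi(s_h^2/t^2),\\
\mathbb E_\zeta\langle\chi_{w+\zeta},(I-T)\chi_{w+\zeta}\rangle&=1-de^{-q}\ge\phi(q)\ge\frac{\phi(s_h^2/t^2)}{1+\epsilon}.
\end{aligned}
$$

Substitute these bounds into (S5), using Fubini's theorem for the term $\Gamma$, and divide by $M$. The result is (3.1). ∎

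We next adapt $\epsilon$ to the norm of $h$.

**Lemma S3.** *Fix $t>0$ and $0<\eta\le1$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\rho>\rho_h$,*

$$
\frac{\mathrm E\,\phi(s_h^2/t^2)}{(1+\eta)^2}\le\frac{\rho^2}{t^2}\Big(\log\frac{4er}\eta+\log_+\frac{t^2}{\rho^2}\Big)+\log\Big(1+\frac1\eta\Big)\hat{\mathrm E}\,\phi\Big(\frac{s_h^2}{t^2}\Big)+\frac{\log(2e/\delta)}M .
$$

*Proof.* For $k=1,\dots,M$, apply Theorem 3.1 with

$$
\lambda=\log(1+1/\eta),\qquad\epsilon_k=\frac{\eta k}{rM}\le\eta,
$$

and failure probability $2^{-k}\delta$. Then

$$
\frac{1-e^{-\lambda}}{1+\epsilon_k}\ge\frac1{(1+\eta)^2},\qquad(e^\lambda-1)\epsilon_kr=\frac kM,\qquad1+\frac1{\epsilon_k}\le\frac{2rM}{\eta k}.
$$

Work on the intersection of these $M$ events, and put $x=M\rho^2/t^2$. If $x>M$, the claimed right-hand side exceeds one and there is nothing to prove. Otherwise take $k=\lceil x\rceil$. The last three terms of (3.1), multiplied by $M$, sum to at most

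$$
k\log(2e)+x\log\frac{2rM}{\eta k}+\log\frac1\delta\le x\log\frac{4erM}{\eta x}+\log\frac{2e}\delta ,
$$

because $x\le k\le x+1$. ∎

**Proof of Theorem 3.2.** We use two elementary inequalities, valid for $s\ge0$ and $t>0$:

$$
s\wedge t-s\wedge\tfrac t2\le t\,\phi(s^2/t^2),\qquad s\wedge t\le t\sqrt{\phi(s^2/t^2)}+t\,\phi(s^2/t^2).
\tag{S6}
$$

By monotonicity it suffices to check them for $x=s/t\in(0,1]$. Both follow from $\phi(x^2)\ge x^2/(1+x^2)$. For the first, $x-\frac12\le x^2/2\le\phi(x^2)$. For the second,

$$
x-\sqrt{\phi(x^2)}=\frac{x^2-\phi(x^2)}{x+\sqrt{\phi(x^2)}}\le\frac{x^2\phi(x^2)}x\le\phi(x^2).
$$

For $j\ge0$, apply Lemma S3 at $t_j=2^{-j}B/\eta$ with failure probability $2^{-j-1}\delta$. We work on the intersection of these events. Fix $h$ and $\rho>\rho_h$, and put

$$
F_j=\mathrm E\,\phi(s_h^2/t_j^2),\qquad a_j=\log\Big(1+\frac1\eta\Big)\hat{\mathrm E}\,\phi\Big(\frac{s_h^2}{t_j^2}\Big)+\frac{\log(2^{j+2}e/\delta)}M,\qquad S=\sum_{j\ge0}t_ja_j .
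$$

For every $s\ge0$,

$$
\sum_jt_j\phi(s^2/t_j^2)\le\sum_{t_j\le s}t_j+\sum_{t_j>s}\frac{s^2}{t_j}\le4s .
$$

Moreover, $\log(1+1/\eta)\le1/(2\eta)$ for $\eta\le1/4$, and $\sum_j2^{-j}\log(2^{j+2}e/\delta)=2\log(8e/\delta)$. Therefore

$$
S\le\frac2\eta\Big(\hat{\mathrm E}\,s_h+\frac{B\log(22/\delta)}M\Big).
\tag{S7}
$$

Define $\gamma>0$ by $\gamma^2=(1+\eta)\log(32r/\eta^4)$. We claim that

$$
\mathrm E(s_h\wedge B)\le\Big[1+\eta+\tfrac73\eta(1+\eta)^2\Big]\gamma\rho+\frac{2S}\eta .
\tag{S8}
$$

This is trivial if $\gamma\rho>B$. Otherwise there is an index $j_*\ge0$ such that $t_*=t_{j_*}$ satisfies

$$
\gamma\rho/\eta\le t_*<2\gamma\rho/\eta .
$$

The inequality $\log x\le x/c+\log(c/e)$, with $x=\gamma^2$ and $c=(1+\eta)/\eta\le2/\eta$, gives

$$
\log\frac{4er}\eta+\log\frac{4\gamma^2}{\eta^2}\le\log\frac{32r}{\eta^4}+\frac{\eta\gamma^2}{1+\eta}=\gamma^2 .
$$

Hence Lemma S3 implies, for $0\le j\le j_*$,

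$$
F_j\le(1+\eta)^2\Big[\frac{\rho^2}{t_j^2}\big(\gamma^2+(j_*-j)\log4\big)+a_j\Big].
\tag{S9}
$$

Since $B\le t_0$, telescoping with (S6) and applying Jensen's inequality gives

$$
\mathrm E(s_h\wedge B)\le t_*\sqrt{F_{j_*}}+\sum_{j=0}^{j_*}t_jF_j .
$$

By (S9), the first term is at most

$$
(1+\eta)\sqrt{\gamma^2\rho^2+t_*^2a_{j_*}}\le(1+\eta)\Big(\gamma\rho+\frac{t_*^2a_{j_*}}{2\gamma\rho}\Big)\le(1+\eta)\Big(\gamma\rho+\frac S\eta\Big).
$$

Since $\gamma^2\ge\log8192>6\log4$, the second term is at most

$$
(1+\eta)^2\Big[\frac{\rho^2}{t_*}(2\gamma^2+2\log4)+S\Big]\le(1+\eta)^2\Big[\tfrac73\eta\gamma\rho+S\Big].
$$

As $(1+\eta)+\eta(1+\eta)^2\le2$, this proves (S8).

Finally, the function $(1+\eta)^{3/2}+\frac73\eta(1+\eta)^{5/2}$ is convex, equals $1$ at $\eta=0$, and is less than $5/2$ at $\eta=1/4$. It is therefore at most $1+6\eta$ on $[0,1/4]$. Combine (S7) and (S8), and let $\rho\downarrow\rho_h$. ∎

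**Proof of Theorem 3.4.** Apply Lemma S3 with $t^2=B^2/\eta$. The bounds $x/(1+x)\le\phi(x)\le x$ and monotonicity give

$$
\frac{(s\wedge B)^2}{1+\eta}\le t^2\phi(s^2/t^2)\le s^2 .
$$

Multiply the inequality of the lemma by $(1+\eta)^3t^2$. Use $\log(1+1/\eta)\le1/\eta$ and $\log_+(t^2/\rho^2)\le\log(1/\eta)+\log_+(B^2/\rho^2)$, and let $\rho\downarrow\rho_h$. ∎

**Proof of Theorem 3.5.** The space $\mathcal H$ is the orthogonal sum of $C$ copies of the RKHS $\mathcal H^\circ$ of $\Theta^\circ$. Split $y=u-\hat f_{l-1}(v)$ and $h$ into channels $y^c$ and $h^c$. For $\omega\in\{\pm1\}^C$, put $y^\omega=\sum_c\omega_cy^c$ and $h^\omega=\sum_c\omega_ch^c$. With $\gamma^\circ=\frac52\sqrt{\log(8192r^\circ)}$, define

$$
U_\omega=\sup_{g\in\mathcal H^\circ}\Big[\mathrm E\big(\|y^\omega-g(v)\|_2\wedge B\big)-\gamma^\circ\frac{R\|g\|_{\mathcal H^\circ}}{\sqrt M}-64\,\hat{\mathrm E}\|y^\omega-g(v)\|_2\Big].
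$$

Theorem 3.2 with $\eta=1/4$ shows that $\exp(MU_\omega/(128B))$ exceeds $x>0$ with probability at most $22/x^2$. Its expectation is thus at most $2\sqrt{22}<10$. By Jensen's inequality, the same bound on the expectation holds for the average $\bar U$ of $U_\omega$ over $\omega$. Hence $\bar U\le128B\log(10/\delta)/M$ with probability at least $1-\delta$.

Fix $h$, take $g=h^\omega$ in the supremum, and average over uniform $\omega$. We have

$$
\mathbb E_\omega\|h^\omega\|_{\mathcal H^\circ}\le\|h\|_{\mathcal H},\qquad\mathbb E_\omega\|y^\omega-h^\omega(v)\|_2\le s_h .
$$

When $s_h>0$, expanding the squares shows that $\xi=\|y^\omega-h^\omega(v)\|_2/s_h$ has $\mathbb E_\omega\xi^2=1$ and $\mathbb E_\omega\xi^4\le3$. Since $\xi\wedge1\ge\frac23\xi^2-\frac19\xi^4$,

$$
\mathbb E_\omega\big((s_h\xi)\wedge B\big)\ge(s_h\wedge B)\,\mathbb E_\omega(\xi\wedge1)\ge\tfrac13(s_h\wedge B).
$$

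Thus $\bar U\ge\frac13\mathrm E(s_h\wedge B)-\gamma^\circ\rho_h-64\,\hat{\mathrm E}\,s_h$ for every $h$, which proves the theorem. ∎

### S3. Lower bounds

**Proof of Theorem 4.1.** Let $k$ be the number of table entries that no training input reads. Interpolation fixes the other $J-k$ entries at $p$. Differentiating (4.1) shows that, at the minimum, each free entry equals minus the sum of all entries. Each free entry is therefore $-p(J-k)/(k+1)$.

Let $Z(v)$ be the number of free entries read by a fresh input $v$. Substitution gives

$$
s=\vartheta\sqrt{Z(v)},\qquad D_l^2=\vartheta\,p\,(J-k),\qquad\text{where }\vartheta=\frac{p(J+1)}{k+1}.
\tag{S10}
$$

Put $\mu=Np$. Each entry is free with probability $p$, so $\mathbb Ek=Jp=n\mu$. Different rows are independent. Two entries of the same row are both free with probability $(1-2/n)^M\le p^2$. Thus $\operatorname{Var}k\le n\mu$.

Given the training set, $Z$ is a sum of independent Bernoulli variables, with mean $\bar Z=k/n$ and variance at most $\bar Z$. In all three cases below, $n\mu\to\infty$. Chebyshev's inequality then gives

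$$
\vartheta=1+o_P(1),\qquad\bar Z=(1+o_P(1))\mu,\qquad\rho^2=(1-p+o_P(1))\frac{n\mu}M .
\tag{S11}
$$

*(a)* Put $\tau=\log(N/\mu_0)$, $n=\lceil M/\tau\rceil$, and $B=2\sqrt N$. Then $p\to\mu_0/N$, $\mu\to\mu_0$, and $J=O(M)$. By (S11), $\rho^2$ converges in probability to $(1-\mu_0/N)\mu_0/\tau$, which is positive and at most $\mu_0/\tau$.

The cutoff is inactive when $\vartheta\le2$. Hölder's inequality gives $\mathrm EZ\le(\mathrm E\sqrt Z)^{2/3}(\mathrm EZ^2)^{1/3}$, and $\mathrm EZ^2\le\bar Z+\bar Z^2$. Hence

$$
\mathrm E\sqrt Z\ge\frac{\bar Z}{\sqrt{1+\bar Z}}=\frac{\mu_0}{\sqrt{1+\mu_0}}+o_P(1).
$$

Together with (S10), this proves (a).

*(b)* Put $n=1+\lceil M/\log(N/\log N)\rceil$ and $B=\sqrt\mu$. Then $n=(1+o(1))M/\log N$. Also $p\ge e^{-M/(n-1)}\ge(\log N)/N$, so $\mu\to\infty$. Chebyshev's inequality for $Z$, with (S10) and (S11), gives $\mathrm E(s\wedge B)=(1-o_P(1))B$. By (S11), $\rho^2\log N\le(1+o_P(1))B^2$.

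*(c)* Put $\tau=(\nu+\frac12)\log M$, $n=\lceil M/\tau\rceil$, and $B=1$. Then $\log p=-\tau+O(\tau^2/M)$, so $\mu=(1+o(1))M^{-1/2}$. By (S11), $\rho^2=(1+o_P(1))\mu/\tau$. This gives the two stated limits, and also $\log(NB^2/\rho^2)=(1+o_P(1))\tau$. Finally, $Z\ge1$ with conditional probability at least $1-e^{-\bar Z}$, so

$$
\mathrm E(s\wedge1)^2\ge(\vartheta\wedge1)^2(1-e^{-\bar Z})=(1+o_P(1))\mu=(1+o_P(1))\rho^2\tau .\qquad∎
$$

**Proof of Corollary 4.2.** In Theorem 4.1(a), the term $CB\log(2/\delta)/M$ tends to zero while $\rho$ has a positive limit. Hence

$$
c_*(N)^2\ge\frac{\mu_0}{1+\mu_0}\log\frac N{\mu_0}\qquad\text{for all }0<\mu_0<N .
$$

Corollary 3.3 gives $c_*(N)\le(1+6\eta)\sqrt{\log(32N/\eta^4)}$ for all $0<\eta\le1/4$. For the first assertion take $\mu_0=1/2$ and $\eta=1/4$. For the second take $\mu_0=\log N$ and $\eta=1/\log N$. ∎

**Proof of Corollary 4.3.** Take $\mu_0=4$ in Theorem 4.1(a). For $N\ge600$, the coefficient of $\rho$ is at least $\sqrt{0.8\log150}>2$. Since $K_l=O(M)$, the last two terms of (1.1) tend to zero. So (1.1) fails with probability tending to one. The training inputs are distinct with probability at least $1-M^2n^{-N}$, which also tends to one.

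*Strict positive definiteness.* Fix $M$. Let $\Theta'$ be any strictly positive definite kernel on the finite set $\mathcal V$, with RKHS $\mathcal H'$. For $\varepsilon>0$, the kernel $\Theta+\varepsilon\Theta'$ is strictly positive definite. Its RKHS contains every function on $\mathcal V$, and its Gram matrices at distinct inputs are invertible. Its norm is given by

$$
\|h\|_\varepsilon^2=\min\big\{\|g\|_{\mathcal H}^2+\varepsilon^{-1}\|g'\|_{\mathcal H'}^2:h=g+g'\big\}.
$$

In particular, neither $D_l$ nor $K_l$ increases when the kernel is changed.

Let $h_0$ be the old interpolant, and let $g_\varepsilon+g'_\varepsilon$ be the optimal decomposition of the new one. Then $\|g_\varepsilon\|_{\mathcal H}\le\|h_0\|_{\mathcal H}$, and $g'_\varepsilon\to0$ as $\varepsilon\to0$. Every limit point of $g_\varepsilon$ is an interpolant of norm at most $\|h_0\|_{\mathcal H}$, so it equals $h_0$. Thus the new interpolant tends to $h_0$, while the new $R$ can be taken to tend to one. There are finitely many training sets, so a single small $\varepsilon$ preserves every strict violation of (1.1).

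*Realization by a network.* Take a periodic grid of $P=2J+1$ points, and label the frequencies $1,\dots,J$ by the table entries. Encode $v\in\mathcal V$ as the real signal $\tilde v$ whose unitary discrete Fourier transform equals one at the frequencies $\pm(j,v_j)$, $1\le j\le N$, and zero elsewhere. Consider the circular convolution

$$
\tilde v\mapsto P^{-1/2}\,\tilde\theta*\tilde v,\qquad\tilde\theta_0=\frac{\theta_0}{\sqrt{P+1}},\qquad\tilde\theta_i=\theta_i\quad(i\ne0),
$$

with trainable $\theta\in\mathbb R^P$ and target $\tilde v\mapsto p\tilde v$. The model is linear in $\theta$. The RKHS norm for its tangent kernel is therefore the least $\|\theta\|_2$ representing a given function.

If $x$ is the unitary Fourier transform of $\tilde\theta$, the layer multiplies frequency $\omega$ by $x_\omega$, and

$$
\|\theta\|_2^2=\|\tilde\theta\|_2^2+P\tilde\theta_0^2=\sum_\omega|x_\omega|^2+\Big|\sum_\omega x_\omega\Big|^2 .
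$$

So (2.1) holds with $R=1$ and $r=2N$, and the target has norm at most $P+1$.

Interpolation is the minimization solved in (S10), with $(J,k,Z)$ replaced by $(2J+1,2k+1,2Z)$. Its solution is real and even in $\omega$, so it comes from a real filter. The number $\vartheta$ is unchanged, and both $s$ and $D_l$ are multiplied by $\sqrt2$. After multiplying $B$ by $\sqrt2$, all conclusions of Theorem 4.1 hold for this layer, and (1.1) fails for it.

The signals $\tilde v$ are distinct and lie on a common sphere. After they are normalized, the NTK of an infinitely wide fully connected ReLU network with a hidden layer is strictly positive definite on them [7, Proposition 2]. Take this kernel as $\Theta'$. Adding that network as a parallel branch with output scale $\sqrt\varepsilon$ produces the tangent kernel $\Theta+\varepsilon\Theta'$, and the preceding argument applies.

A random initialization in place of $\hat f_{l-1}=0$ does not affect the conclusion. Multiply the target and $B$ by a large deterministic constant $c$. By homogeneity this is equivalent to dividing the initialization by $c$. For fixed $M$, its effect on the error and on $D_l$ then tends to zero in probability as $c\to\infty$, and $K_l$ remains $O(M)$. ∎
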